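# How Long Can a Motif Be? A Sharp Threshold for Structure Learning of Lifted Graphical Models from a Single Database

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure learners for *Markov logic networks* see very few databases, often just one, and search for formulae up to a length chosen heuristically. We determine which formulae one database can reveal when weights are scaled so that each formula has a bounded effect on the odds of each fact. Let $\mu$ be the expected number of true groundings of a conjunction, and let $\Phi$ be the smallest such number among its sub-conjunctions. Often $\Phi$ is simply the number of facts. The threshold is $\mu=\Phi^2$.

Below the threshold, a polynomial-time algorithm recovers the structure at the minimax rate, with no mixing assumption. At or above it, no algorithm recovers the structure consistently. In a weakly coupled model, all formulae above it can be removed at vanishing cost in total variation. As consequences, path formulae are learnable exactly up to length *diameter plus one*, and formulae over dense binary relations exactly up to *three variables*.

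## 1 Introduction

**Motivation** A Markov logic network (MLN) describes a distribution over databases by weighted first-order formulae (Richardson and Domingos 2006). *Structure learning* asks for those formulae, given data. The search space is exponential, so practical systems first collect recurring patterns and then build formulae from them. LSM finds such patterns by random walks (Kok and Domingos 2010). PRISM (Feldstein, Phillips, and Tsamoura 2023) replaces most of LSM's hyperparameters by statistical rules. It sets the walk length to the diameter of each cluster of the data, so that every entity can be reached.

**Problem** These systems presuppose that the database determines the formulae that generated it. This is not obvious. Its facts are dependent, so it is a single sample, however large it is. A long formula also overlaps heavily with its own parts, whose weights may imitate it. Which formulae can be recovered at all? Can they be recovered efficiently? Does the diameter have any statistical meaning?

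**Contributions** We answer these questions for fixed languages with predicates of any arities, in both dense and polynomially sparse databases. Section 3 states the threshold. Section 3.1 gives an algorithm that reaches it for weights of any bounded size. Section 3.2 gives a matching lower bound, and shows that in weakly coupled models the formulae above the threshold are redundant. Section 4 derives the diameter rule and the three-variable rule. In sparse databases, the algorithm's guarantee applies when the observed database is *regular*, a condition that excludes degenerate samples. In dense databases the condition always holds. All proofs are in the Appendix.

## 2 Preliminaries

Fix finitely many predicates and a domain of $n$ entities. A ***ground atom*** applies a predicate to distinct entities. Repeated arguments are treated as predicates of lower arity, and a predicate may be declared symmetric. A ***database*** $y$ is a set of ground atoms, called its facts, and we identify it with its indicator vector.

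Each predicate $R$ has a ***base density*** $p_R=c_Rn^{-\gamma_R}$, where $0<c_R\le1$ and $\gamma_R\ge0$. We write $p_a$ for the density of the predicate of an atom $a$, $p$ for the vector of these numbers, and $p^S=\prod_{a\in S}p_a$. The ***dense case*** is the one in which all $\gamma_R=0$.

A ***motif*** $F$ is a nonempty conjunction of atoms, up to renaming of variables. We write $G\subseteq F$ if $G$ is a motif formed from some of the atoms of $F$. A motif is ***connected*** if it does not split into two motifs with disjoint variables. A ***copy*** $S\cong F$ is a set of ground atoms obtained by substituting distinct entities for the variables. Put

$$N_F(y)=\sum_{S\cong F}\prod_{a\in S}y_a,\qquad \mu_F=N_F(p),\qquad \Phi_F=\min_{G\subseteq F}\mu_G .$$

By inclusion–exclusion, the number of true groundings of any quantifier-free formula is an affine combination of the $N_F$. Motifs are therefore a normal form for such formulae.

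We write $\partial_af(y)=f(y\cup\{a\})-f(y\setminus\{a\})$ and $\partial_S=\prod_{a\in S}\partial_a$. For multilinear polynomials these are the usual derivatives.

A ***language*** $\mathcal F$ is a fixed finite set of motifs, each with at most $k$ atoms and $v$ variables, in which every predicate occurs. The set of all submotifs of its members is $\overline{\mathcal F}$. The language is ***hereditary*** if it contains every connected motif of $\overline{\mathcal F}$. We make two standing assumptions:

1. $\Phi_F\to\infty$ for each $F\in\mathcal F$, so that its motifs occur in typical databases.
2. No sum of at most $k$ exponents $\gamma_R$, with repetition, is a positive integer.

Both hold in the dense case. The second excludes only finitely many hyperplanes of exponents.

The ***scale*** of $F$ is $s_F=\Phi_F/\mu_F\le1$. For $\theta\in\mathbb R^{\mathcal F}$, put

$$H_\theta(y)=\sum_{F\in\mathcal F}\theta_F\,s_F\,N_F(y).$$

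When $\Phi_F$ is the number of facts, $1/s_F$ is the order of the number of true groundings per fact. In the dense case, this is, up to constants, the domain-size-aware scaling of Mittal et al. (2019) and the usual scaling of exponential random graph models (Chatterjee and Diaconis 2013). For a motif rarer than all its parts, such as a triangle in a very sparse network, $s_F=1$.

Positive weights can make a sparse model concentrate on nearly complete databases, a phenomenon known as degeneracy (Handcock 2003). We exclude it by a hard constraint.

**Definition 1 (Model).** The ***load*** of a database is

$$\Lambda(y)=\max_{F\in\overline{\mathcal F}}\ \max\Big\{\frac{N_F(y+p)}{\mu_F},\ \max_{T\ne\emptyset}\,s_F\,\partial_TN_F(y+p)\Big\}.$$

Fix any sufficiently large constant $K$. The MLN with weights $\theta$ is

$$P_\theta(y)\ \propto\ p^y\,e^{H_\theta(y)}\,\mathbf 1[\Lambda(y)\le K].$$

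**Definition 2 (Regularity).** Let $Z$ contain each ground atom $a$ independently with odds $2p_a$, and let $A=v(k+4)+1$. A database $y$ is ***regular*** if

$$\Pr[\Lambda(y\cup Z)>K/4]\le n^{-A}.$$

Thus a regular database stays clear of the constraint when random facts are added. This property does not refer to the unknown weights.

**Proposition 1.** *The following hold for large $n$.*

*(a) In the dense case, every database is regular and the constraint is void.*

*(b) If $\sum_F\max(\theta_F,0)\le1/(4K)$, then $Y\sim P_\theta$ is regular with probability at least $1-1/n$.*

*(c) If all $\theta_F\le0$, removing the constraint changes $P_\theta$ by at most $n^{-A}$ in total variation.*

Throughout, $n$ is sufficiently large. Positive constants $c,C$ may depend on the language, the $c_R$ and $\gamma_R$, $K$, and the parameters $W,\varepsilon$ below. They do not depend on $n$ or $\theta$.

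## 3 The Threshold for Structure Learning

**Definition 3 (Learnability).** A language is ***learnable*** if for all $W,\tau>0$ there is a procedure, given one sample $Y\sim P_\theta$, such that

$$\Pr\big[Y\text{ is regular and the output differs from }\{F:\theta_F\ne0\}\big]\to0 .$$

The convergence must be uniform over all $\theta$ with $\|\theta\|_1\le W$ whose nonzero entries have absolute value at least $\tau$.

**Definition 4 (Resolution).** The ***resolution*** of a motif is $\rho_F=\sqrt{\mu_F}/\Phi_F$.

Each $\rho_F$ is within constant factors of a power of $n$.

**Theorem 1 (Threshold).** *A hereditary language is learnable if and only if $\rho_F\to0$, that is, $\mu_F=o(\Phi_F^2)$, for each of its motifs. In that case it is learnable in polynomial time.*

### 3.1 Learning Below the Threshold

**Motivation** At large weights an MLN can have several phases, and its motif counts need not concentrate. However, once most facts are revealed, the remaining facts are only weakly dependent. We therefore fit the weights to a small random fraction of the facts, using the point-process form of pseudo-likelihood (Besag 1977).

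> **Algorithm 1**
>
> **Input:** a database $Y$ and a bound $W$ on $\|\theta\|_1$
>
> 1. Set $B=KW$ and $\eta=e^{-B}/(1+2B)$.
> 2. Mark each ground atom independently with probability $\eta$. Let $X$ be the set of unmarked facts.
> 3. Over $\|\vartheta\|_1\le W$, maximise to within an additive error of 1 the function
> $$\ell(\vartheta)=\sum_{a\in Y\setminus X}\partial_aH_\vartheta(Y)-\eta\sum_{a\notin Y}p_a\,e^{\partial_aH_\vartheta(Y)}.$$
>
> **Output:** the approximate maximiser $\hat\theta$

The coefficients are found by enumerating $O(n^v)$ copies. The objective is concave and has fixed dimension, so the running time is polynomial.

**Theorem 2 (Estimation at All Weights).** *Fix any language and any $W,\varepsilon>0$. Let $\|\theta\|_1\le W$ and $Y\sim P_\theta$. With probability at least $1-\varepsilon$, either $Y$ is not regular or both of the following hold:*

$$|\hat\theta_F-\theta_F|\le C\max_{F\subseteq F'\in\mathcal F}\rho_{F'}\quad\text{for all }F\in\mathcal F,\tag{1}$$

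$$\sum_{a\notin Y}p_a\big(\partial_aH_{\hat\theta}(Y)-\partial_aH_\theta(Y)\big)^2\le C.\tag{2}$$

**Usage** Thresholding $\hat\theta$ recovers the structure whenever the right side of (1) tends to zero. Inequality (2) says that the fitted log-odds are accurate on average even when the structure cannot be identified.

The theorem also holds for the MLN without the constraint. Regular databases satisfy the constraint, so removing it only lowers the probability of the failure event.

### 3.2 Motifs Above the Threshold

**Motivation** Changing the weight of a motif changes many statistics of the database. Most of these changes can be undone by adjusting the weights of its submotifs. The resolution measures what remains.

**Theorem 3 (Lower Bound).** *Let $\mathcal F$ be hereditary, $F\in\mathcal F$, and $\|\theta\|_1\le1/(8K)$. For every $|t|\le c$ there is $\theta'$ with*

$$\theta'_F=\theta_F+t,\qquad \|\theta'-\theta\|_1\le C|t|,\qquad d_{TV}(P_\theta,P_{\theta'})\le C|t|\,(1+1/\rho_F).$$

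Hence no estimator determines $\theta_F$ to accuracy $o(\min\{1,\rho_F\})$ uniformly near any such $\theta$. With Theorem 2, the minimax error for the whole weight vector on regular databases has order $\min\{1,\max_F\rho_F\}$.

**Theorem 4 (Removing Long Motifs).** *Let $\mathcal V=\{G\in\overline{\mathcal F}:\rho_G=O(1)\}$. For every $\theta$ with $\|\theta\|_1\le c$ there are weights $\theta'$ on $\overline{\mathcal F}$, zero outside $\mathcal V$, such that $\|\theta'\|_1\le C\|\theta\|_1$ and*

$$d_{TV}(P_\theta,P_{\theta'})\le C\max_{G\in\overline{\mathcal F}\setminus\mathcal V}1/\rho_G=O(n^{-c}).$$

The weights $\theta'$ may depend on $n$. Since the bound is in total variation, the two models give asymptotically the same probability to every query, of any logical complexity.

## 4 Extended Example

Table 1 evaluates the threshold in three settings. In the first two rows, all predicates are binary with density $d/n$, where $d=n^\alpha$ and $\alpha\in(0,1)$ is irrational. A random graph of average degree $d$ then has diameter $\Delta=\lceil1/\alpha\rceil$ with high probability (Bollobás 1981).

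| Motif | $\mu_F$ | $\Phi_F$ | $\rho_F^2$ | $\rho_F\to0$ iff |
|---|---|---|---|---|
| Path or tree, $L$ atoms | $nd^L$ | $nd$ | $d^{L-2}/n$ | $L\le\Delta+1$ |
| Cycle, $L\ge3$ atoms | $d^L$ | $\min(nd,d^L)$ | $\max(d^{-L},d^{L-2}/n^2)$ | $L<2+2/\alpha$ |
| Dense, arity $r$, $j$ variables | $n^j$ | $n^r$ | $n^{j-2r}$ | $j\le2r-1$ |

*Table 1: Orders of magnitude, up to constant factors.*

**Corollary 1 (Diameter Rule).** *The language of all path motifs with at most $L$ atoms is learnable if and only if $L\le\Delta+1$. The same holds for trees.*

For instance, take the predicates TEACHES and READS with $1/3<\alpha<1/2$, so that $\Delta=3$. The language of paths with at most four atoms is learned with error $O(d/\sqrt n)$. Now allow paths with five atoms and small constant weights. By Theorem 4, the resulting model is within $O(\sqrt{n/d^3})$ in total variation of one that uses only shorter paths and pairs of disjoint atoms.

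We do not analyse the clustering performed by PRISM. The corollary shows, however, that the length it chooses for reachability is within one step of the statistical limit for path formulae in this model.

Cycles behave differently. In a language of paths and cycles, no cycle is contained in another motif. By (1), its weight can be estimated up to about twice the diameter, even when the weights of its subpaths cannot.

**Corollary 2 (Dense Databases).** *Suppose that all predicates are dense and have arity $r$. For $j\ge r$, the language of all motifs with at most $j$ variables is learnable if and only if $j\le2r-1$. The minimax error is then of order $n^{j/2-r}$. In any fixed language, a model with $\|\theta\|_1\le c$ is within $O(n^{-1/2})$ in total variation of one whose motifs have at most $2r$ variables.*

No constraint or regularity condition is involved here. In particular, all three parameters of the edge, two-star and triangle model can be estimated from one graph at rate $n^{-1/2}$. This holds at every parameter value, including at phase transitions.

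## 5 Related Work

**MLN** Kok and Domingos (2005, 2010), Mihalkova and Mooney (2007), and Feldstein, Phillips, and Tsamoura (2023) give structure learners without recovery guarantees. Xiang and Neville (2011) prove consistency of weight estimation from one network under bounded-degree and weak-dependence conditions. Kuželka and Davis (2019) study learning from one knowledge base with randomly missing facts. Tousinejad and Koponen (2026) study the large-domain behaviour of an MLN. We know of no earlier characterisation of the formulae that one database identifies.

**Learning from one sample** Chatterjee (2007) analysed pseudo-likelihood for spin glasses, including at low temperature. Later work treats two-parameter Ising models (Ghosal and Mukherjee 2020), general families of Ising models (Dagan et al. 2021), and one-parameter tensor models (Mukherjee, Son, and Bhattacharya 2022). The idea of reducing to weak dependence by conditioning is due to Dagan et al. Our version uses the thinning step of the field dynamics of Chen et al. (2021). The additional difficulty here is to separate interactions of different orders whose effects on each atom are almost collinear.

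**Random graph models** Bhamidi, Bresler, and Sly (2011) and Chatterjee and Diaconis (2013) showed that many dense exponential random graphs resemble independent edges to first order. Bresler and Nagaraj (2018) showed that one sample can nevertheless detect dependence. The closest estimation result is that of Mukherjee and Xu (2023), for both parameters of the two-star model. Theorems 2 and 3 cover general motifs, arities and sparse densities, and show where consistent estimation ends.

**Tools** Lemma 1 follows the extension-counting argument of Shelah and Spencer (1988). Lemma 2 uses coupling after a burn-in period, as Bhamidi, Bresler, and Sly do. The identity behind Lemma 3 is of the type developed by Boudou et al. (2006). Bounding polynomials by their expected derivatives, as in (10), follows work on higher-order concentration, including Sambale and Sinulis (2020).

## 6 Conclusion

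For hereditary languages with weights at the scale $s_F$, one database determines the structure exactly when $\mu_F=o(\Phi_F^2)$ for every motif. This gives a statistical limit on how far a structure learner should search.

Several cases remain open. Theorems 3 and 4 concern a fixed neighbourhood of zero weights. That settles the minimax question, but particular strongly coupled models may reveal more. We also do not treat weights beyond the scale $s_F$, languages that grow with $n$, or the excluded exponents, which include constant average degree.

## Appendix A: Proofs

Let $N$ be the number of ground atoms, so $n\le N\le Cn^v$. We abbreviate $y\cup\{a\}$ to $y\cup a$.

The load is monotone. Also $\Lambda(y\cup a)\le2\Lambda(y)$, because adding $a$ increases $\partial_TN_F(y+p)$ by at most $\partial_{T\cup a}N_F(y+p)$, and $\Phi_F\ge1$.

Every multilinear $f$ satisfies $f(y+p)=\sum_Sp^S\partial_Sf(y)$. Apply this to $\partial_TN_F$, whose coefficients are nonnegative. Whenever $\Lambda(y)\le K$, we obtain

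$$|\partial_aH_u(y)|,\quad|\partial_a\partial_bH_u(y)|,\quad\sum_bp_b|\partial_a\partial_bH_u(y)|\ \le\ K\|u\|_1,\tag{3}$$

$$\sum_{S\cong G}p^S\,\partial_SN_F(y)\le K\mu_F.\tag{4}$$

### A.1 The Load of a Random Database

**Lemma 1.** *There is a constant $K_0$, independent of $K$, such that the following holds. If $Z^*$ contains each atom $a$ independently with probability at most $4p_a$, then $\Pr[\Lambda(Z^*)>K_0]\le n^{-A-1}$.*

*Proof.* Fix $F\in\overline{\mathcal F}$ with variable set $V$, and a subset $J$ of its atoms. An atom is *inside* $U\subseteq V$ if all its variables lie in $U$. Given an injective assignment of $U$, count its injective extensions to $V$ that send every atom of $J$ not inside $U$ into $Z^*$. Let $\mathrm{ext}(U)$ be the maximum of this count over assignments, and put

$$e(U)=n^{|V\setminus U|}\prod_{a\in J\text{ not inside }U}p_a .$$

We claim that, except with probability $O(n^{-A-2})$,

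$$\mathrm{ext}(U)\le C\max_{U'\supseteq U}e(U')\quad\text{for all }U.\tag{5}$$

We use downward induction on $U$, the case $U=V$ being trivial. By the second standing assumption, there is $\delta>0$ such that each ratio $e(U)/e(U')$ with $U\subsetneq U'$ is at least $n^\delta$ or at most $n^{-\delta}$.

*Case 1: all these ratios are at least $n^\delta$.* Fix an assignment of $U$. Compute the $j$th moment of its count, with $j=\lceil\ln^2n\rceil$, by choosing $j$ extensions in turn. For the next extension, let $U'$ consist of $U$ and the variables sent to entities already used. There are at most $(jv)^{|U'\setminus U|}n^{|V\setminus U'|}$ choices with a given $U'$, and every atom not inside $U'$ is new. The moment is therefore at most

$$\Big(4^k\sum_{U'\supseteq U}(jv)^{|U'\setminus U|}e(U')\Big)^j\le(Ce(U))^j .$$

By Markov's inequality, the count exceeds $2Ce(U)$ with probability at most $2^{-j}$. A union bound over assignments gives (5).

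*Case 2: some ratio is at most $n^{-\delta}$.* Choose a minimal such $U'$. For $U\subseteq U''\subsetneq U'$, minimality gives $e(U'')\le e(U)$, so $e(U'')/e(U')\le n^{-\delta}$.

Fix a constant $j$, and consider extensions from $U$ to $U'$ that satisfy the atoms of $J$ inside $U'$ but not inside $U$. Suppose one assignment has sufficiently many of them, in terms of $j$ and $v$. Apply the sunflower lemma to their images, and then the pigeonhole principle to the variables sent to its kernel. This gives $j$ extensions that agree on some $U''$, with $U\subseteq U''\subsetneq U'$, and send $U'\setminus U''$ to pairwise disjoint sets.

The expected number of such configurations is at most $n^v(4^kn^{-\delta})^j$ for each $U''$. For a large constant $j$, this is $O(n^{-A-2})$. If none occurs, then $\mathrm{ext}(U)\le C\,\mathrm{ext}(U')$, and induction gives (5).

Finally, expand $\partial_TN_F(Z^*+p)$. It is at most a sum of boundedly many terms $p^D\,\mathrm{ext}(U)$. Here $F$ is partitioned into $G,D,J$, the part $G$ is mapped onto $T$, and $U$ is the variable set of $G$. For $U'\supseteq U$, let $G'$ consist of $G$ and the atoms of $J$ inside $U'$. Then

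$$p^De(U')\le\frac{C\mu_F}{n^{|U'|}p^{G'}} .$$

The denominator is at least $\Phi_F$ if $G'\ne\emptyset$, which holds whenever $T\ne\emptyset$. It is always at least 1. This bounds both parts of the load. ∎

We take $K\ge4K_0$. In particular, the empty database is regular.

### A.2 Weakly Coupled Models

Fix a regular database $x$, weights $\theta$, and constants $B\ge K\|\theta\|_1$ and $\eta\in(0,1]$ such that

$$\eta e^B\le2,\qquad\eta e^BB\le1/2.\tag{6}$$

In this subsection, atoms range over the complement of $x$. Expectations refer to

$$\nu(y)\ \propto\ \eta^{|y|}P_\theta(y)\,\mathbf 1[y\supseteq x].$$

The conditional odds of $a$, given all other atoms, are

$$\beta_a(y)=\eta\,p_a\,e^{\partial_aH_\theta(y)}\,\mathbf 1[\Lambda(y\cup a)\le K]\ \le\ 2p_a .$$

In particular, $a$ is absent with conditional probability at least $1/3$.

**Lemma 2 (Poincaré Inequality).** *We have $\nu(\Lambda>K/4)\le n^{-A}$. Every function $f$ satisfies*

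$$\mathrm{Var}f\le14\,\mathbb E\sum_{a\notin y}p_a(\partial_af)^2 .$$

*Proof.* Consider the chain that adds an absent atom $a$ at rate $\beta_a$ and deletes a present atom at rate 1. It is irreducible on the support of $\nu$ and reversible, with Dirichlet form $\mathbb E\sum_{a\notin y}\beta_a(\partial_af)^2$. It suffices to show that its spectral gap is at least $1/7$.

Couple all starting states as follows. Each atom has a deletion clock of rate 1 and proposals of rate $2p_a$. A proposal carries a uniform number in $[0,1]$, and is accepted if that number is at most $\beta_a/(2p_a)$. Let $Z_t$ be the stationary process that accepts every proposal. Once all deletion clocks have rung, every copy of the chain is contained in $x\cup Z_t$. Letting $t\to\infty$ shows that $\nu$ is stochastically dominated by the law of $x\cup Z$. This proves the first claim.

Put $t_0=2\ln N$. All deletion clocks ring by time $t_0$, except with probability $1/N$. The total jump rate of $Z_t$ is at most $2N$. By stationarity, the probability that $\Lambda(x\cup Z_t)>K/4$ at some time $t\le3t_0$ is therefore at most $(1+6Nt_0)n^{-A}\le1/N$.

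Suppose two copies $y,y'$ lie in $x\cup Z_t$, that this set has load at most $K/4$, and that the copies disagree on $D$ atoms. Each disagreement disappears at rate at least 1. Pass from $y$ to $y'$ by $D$ single changes within $x\cup Z_t$. Along the way no addition is blocked by the constraint. By (3) and (6), new disagreements thus appear at rate at most

$$\sum_b|\beta_b(y)-\beta_b(y')|\le\eta e^BB\,D\le D/2 .$$

Hence the expected number of disagreements, counted only while the load bound has held, decays at rate at least $1/2$ after time $t_0$. At time $3t_0$ it is at most $Ne^{-t_0}=1/N$.

Any two copies therefore agree at time $3t_0$, except with probability $3/N$. Apply this to a nonconstant eigenfunction with decay rate $\lambda$, starting the copies at its maximum and minimum. We get $e^{-3t_0\lambda}\le3/N$, so $\lambda\ge1/7$. ∎

For functions $g_a$ that do not depend on $y_a$, define

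$$\xi_a=y_a-(1-y_a)\beta_a,\qquad\mathrm{div}\,g=\sum_a\xi_ag_a .$$

Conditioning on all atoms other than $a$ gives, for every $f$,

$$\mathbb E[f\,\mathrm{div}\,g]=\sum_a\mathbb E\big[(1-y_a)\beta_a\,g_a\,\partial_af\big].\tag{7}$$

**Lemma 3.** *If all $|g_a|\le Cn^v$, then*

$$\mathbb E(\mathrm{div}\,g)^2\le C\sum_ap_a\mathbb Eg_a^2+C\sum_{a\ne b}p_ap_b\,\mathbb E(\partial_bg_a)^2+Cn^{4v-A}.$$

*Proof.* The diagonal terms satisfy

$$\mathbb E[\xi_a^2g_a^2]=\mathbb E[(1-y_a)(\beta_a+\beta_a^2)g_a^2]\le6p_a\mathbb Eg_a^2 .$$

For $a\ne b$, group the states into quadruples $w,\ w\cup a,\ w\cup b,\ w\cup a\cup b$ with $a,b\notin w$. Only those with $\nu(w)>0$ contribute, since the load is monotone. Relative to $\nu(w)$, their probabilities are $1$, $\beta_a(w)$, $\beta_b(w)$ and

$$\kappa=\beta_a(w)\beta_b(w\cup a)=\beta_b(w)\beta_a(w\cup b)\le4p_ap_b .$$

Adding the four terms gives

$$\mathbb E[\xi_a\xi_bg_ag_b]=\sum_{w\not\ni a,b}\nu(w)\Big[\kappa\,\partial_bg_a\,\partial_ag_b+(\beta_a\beta_b-\kappa)\,g_ag_b\Big],$$

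with all functions evaluated at $w$.

The first part is at most $2p_ap_b\big((\partial_bg_a)^2+(\partial_ag_b)^2\big)$. If $\Lambda(w)\le K/4$, all four states satisfy the constraint, so

$$|\beta_a\beta_b-\kappa|\le Cp_ap_b|\partial_a\partial_bH_\theta(w)| .$$

By $2|g_ag_b|\le g_a^2+g_b^2$ and (3), the second part then sums over $a,b$ to at most $C\sum_ap_ag_a^2$. By Lemma 2, its contribution from the remaining $w$ is at most $CN^2n^{2v-A}$. ∎

The next lemma bounds all higher derivatives by the first. It is what allows us to separate a motif from its parts. Define

$$D_j(u)=1+\sum_{|S|=j}p^S\,\mathbb E(\partial_SH_u)^2 .$$

**Lemma 4 (Reverse Inequality).** *Uniformly for $u$ in any fixed bounded set, $D_j(u)\le CD_1(u)$ for all $j\ge1$.*

*Proof.* Let $|S|=j$ with $1\le j\le k$. Put $f=\partial_SH_u$ and $g_a=\partial_af$. These functions are bounded by $Cn^v$.

Each atom $a$ is absent with conditional probability at least $1/3$, and $\beta_a\ge\eta e^{-B}p_a$ when $\Lambda\le K/4$. Thus (7) and Lemma 2 give

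$$\mathbb E[f\,\mathrm{div}\,g]\ge c\sum_ap_a\mathbb Eg_a^2-Cn^{3v-A}.$$

Multiply by $p^S$ and sum over $S$. Bound the left side by Cauchy–Schwarz and Lemma 3. There are at most $Cn^{kv}$ sets $S$, so the error terms total $O(1/n)$ by the choice of $A$. Since every $D_i\ge1$, we obtain

$$D_{j+1}^2\le C\,D_j\,(D_{j+1}+D_{j+2}).$$

The degree of $H_u$ is at most $k$, so $D_{k+1}=1\le D_k$. Whenever $D_{j+2}\le CD_{j+1}$, the last display gives $D_{j+1}\le C'D_j$. Downward induction on $j$ completes the proof. ∎

### A.3 Proof of Proposition 1

(a) In the dense case, a copy $T$ of $G$ lies in $O(\mu_F/\mu_G)$ copies of $F$, and $F$ has $O(\mu_F)$ copies in total. All loads are therefore bounded by a constant. We take $K$ to be at least four times that constant.

(b) By (3), the conditional odds of each atom are at most $e^{1/4}p_a\le2p_a$. The domination argument in Lemma 2 uses only this bound. We may thus assume $Y\subseteq Z'$, where $Z'$ is an independent copy of $Z$. Lemma 1 gives $\Pr[\Lambda(Z'\cup Z)>K/4]\le n^{-A-1}$. Markov's inequality, applied to the conditional probability given $Z'$, proves the claim.

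(c) The unconstrained model also has conditional odds at most $2p_a$, so it is dominated by $Z$. It satisfies the constraint except with probability $n^{-A}$. ∎

### A.4 Proof of Theorem 2 (Estimation at All Weights)

If $Y$ is regular, so is its subset $X$. Moreover, with probability $1-O(1/n)$,

$$\sum_{S\cong F,\ S\cap X=\emptyset}p^S\ge\tfrac12\eta^k\mu_F\quad\text{for all }F\in\mathcal F.\tag{8}$$

Indeed, a fully marked copy avoids $X$, and each copy is fully marked with probability at least $\eta^k$. Only an $O(1/n)$ fraction of pairs of copies share an atom, so Chebyshev's inequality gives (8).

It therefore suffices to condition on $X=x$, where $x$ is regular and satisfies (8). For $y\supseteq x$ we have

$$\Pr[X=x\mid Y=y]=(1-\eta)^{|x|}\eta^{|y|-|x|}.$$

The conditional law of $Y$ is thus the measure $\nu$ of Section A.2. The choice of $\eta$ in Algorithm 1 ensures (6).

*Step 1: the score.* Put

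$$\sigma(u)=\mathrm{div}\big((\partial_aH_u)_a\big),\qquad Q(u,u')=\sum_{a\notin y}p_a\,\partial_aH_u\,\partial_aH_{u'},\qquad\bar Q=\mathbb EQ,$$

and write $Q(u)=Q(u,u)$. When $\Lambda(Y)\le K/4$, the derivative of $\ell$ at $\theta$ in direction $u$ equals $\sigma(u)$.

Each atom is absent with conditional probability at least $1/3$, so $D_1(u)\le1+3\bar Q(u)$. For Euclidean unit vectors $u$, Lemmas 3 and 4 now give

$$\mathbb E\,\sigma(u)^2\le C\big(1+\bar Q(u)\big).$$

*Step 2: the curvature.* Let $u,u'$ be unit vectors. Write $g_a=\partial_aH_u(y)$ and $g_{ab}=\partial_a\partial_bH_u(y)$, and define $h_a,h_{ab}$ from $u'$ in the same way. For $b\notin y$,

$$\partial_bQ(u,u')=-p_bg_bh_b+\sum_{a\notin y\cup b}p_a\,(g_{ab}h_a+g_ah_{ab}+g_{ab}h_{ab}).$$

By Cauchy–Schwarz and (3), the square of this expression is at most

$$C\Big(h_b^2+\sum_ap_a|g_{ab}|h_a^2+\sum_ap_a|h_{ab}|g_a^2+\sum_ap_ah_{ab}^2\Big).$$

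Multiply by $p_b$, sum over $b$, and use (3) again. Lemmas 2 and 4 yield

$$\mathrm{Var}\,Q(u,u')\le C\big(D_1(u)+D_1(u')+D_2(u')\big)\le C\big(1+\bar Q(u)+\bar Q(u')\big).$$

*Step 3: all directions at once.* Let $u_1,\dots,u_{|\mathcal F|}$ be an orthonormal eigenbasis of $\bar Q$, and put $\lambda_i=\sqrt{1+\bar Q(u_i)}$. By Chebyshev's inequality and Lemma 2, with conditional probability at least $1-\varepsilon/2$ we have $\Lambda(Y)\le K/4$ and

$$|\sigma(u_i)|\le C\lambda_i,\qquad|Q(u_i,u_j)-\bar Q(u_i,u_j)|\le C(\lambda_i+\lambda_j)\quad\text{for all }i,j.$$

If $u=\sum_it_iu_i$ and $\|u\|_1\le2W$, then $\sum_i|t_i|\le C$ and $\sum_i|t_i|\lambda_i\le C\sqrt{1+\bar Q(u)}$. On the above event, all such $u$ therefore satisfy

$$|\sigma(u)|+|Q(u)-\bar Q(u)|\le C\sqrt{1+\bar Q(u)}.\tag{9}$$

Take $u=\hat\theta-\theta$. By (3), the exponents in $\ell$ are at least $-B$ along the segment from $\theta$ to $\hat\theta$. Taylor's theorem gives

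$$-1\le\ell(\hat\theta)-\ell(\theta)\le\sigma(u)-\tfrac12\eta e^{-B}Q(u).$$

Together with (9), this implies $\bar Q(u)\le C$ and then $Q(u)\le C$. This proves (2).

*Step 4: the weights.* Lemma 4 holds for every bounded vector, so we may apply it to the realised value of $u$, now regarded as fixed. It gives $D_j(u)\le C$ for all $j$. For $S\cong F$,

$$\partial_SH_u=s_Fu_F+\sum_{F'\supsetneq F}s_{F'}u_{F'}\,\partial_SN_{F'} .$$

Take expectations, multiply by $p^S$, and sum over the copies that avoid $x$. Using (8), Cauchy–Schwarz and (4), we get

$$\tfrac12\eta^k\,\Phi_F|u_F|\le\sqrt{\mu_FD_{|F|}(u)}+K\sum_{F'\supsetneq F}\Phi_{F'}|u_{F'}| .$$

Downward induction on the number of atoms gives $\Phi_F|u_F|\le C\max_{F'\supseteq F}\sqrt{\mu_{F'}}$. Since $\Phi_F\ge\Phi_{F'}$ whenever $F\subseteq F'$, inequality (1) follows. ∎

### A.5 Proofs of Theorems 3 and 4 (Lower Bound and Removing Long Motifs)

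Suppose $\|\theta\|_1\le1/(4K)$. Then (6) holds with $\eta=1$ and $B=1/4$. Taking $x=\emptyset$, we may apply Lemma 2 to $P_\theta$ itself.

Apply it first to $H_u$. Then apply it repeatedly to the derivatives of $H_u$, in the form

$$\mathbb Ef^2\le(\mathbb Ef)^2+14\sum_ap_a\mathbb E(\partial_af)^2 .$$

Derivatives of order greater than $k$ vanish, so

$$\mathrm{Var}_\theta H_u\le C\sum_{S\ne\emptyset}p^S\,(\mathbb E_\theta\,\partial_SH_u)^2.\tag{10}$$

The model is invariant under permutations of the entities. Hence, for $G\in\overline{\mathcal F}$ and $F\in\mathcal F$, the number

$$M_{GF}(\theta)=\frac{s_F}{s_G}\,\mathbb E_\theta\,\partial_SN_F$$

is the same for every copy $S\cong G$. It is zero unless $G\subseteq F$, and $M_{FF}=1$. By (4),

$$0\le M_{GF}\le K\Phi_F/\Phi_G\le K.$$

Since $\mu_Gs_G^2=\rho_G^{-2}$, inequality (10) becomes

$$\mathrm{Var}_\theta H_u\le C\sum_{G\in\overline{\mathcal F}}\frac{(M(\theta)u)_G^2}{\rho_G^2}.\tag{11}$$

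**Lemma 5 (Compensation).** *Let $\mathcal U\subseteq\mathcal F$ and $\|\theta\|_1\le1/(8K)$. Let $z\in\mathbb R^{\mathcal F\setminus\mathcal U}$ satisfy $\|z\|_1\le c$. There is $\theta'$ that equals $\theta+z$ outside $\mathcal U$, with $\|\theta'-\theta\|_1\le C\|z\|_1$ and*

$$d_{TV}(P_\theta,P_{\theta'})\le C\|z\|_1\max_{G\in\overline{\mathcal F}\setminus\mathcal U}1/\rho_G .$$

*Proof.* For weights $\vartheta$, let $u(\vartheta)$ equal $z$ outside $\mathcal U$ and solve

$$(M(\vartheta)u)_G=0\quad\text{for all }G\in\mathcal U.$$

When motifs are ordered by their number of atoms, this system is triangular, with unit diagonal and entries at most $K$. So $u(\vartheta)$ is unique and smooth in $\vartheta$, and $\|u(\vartheta)\|_1\le C\|z\|_1$.

Solve $\dot\vartheta=u(\vartheta)$ on $[0,1]$ with $\vartheta(0)=\theta$, and put $\theta'=\vartheta(1)$. For small $c$, the path stays in the ball $\|\vartheta\|_1\le1/(4K)$. Along it,

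$$\tfrac{d}{dt}P_\vartheta(y)=P_\vartheta(y)\big(H_u(y)-\mathbb E_\vartheta H_u\big).$$

Therefore

$$d_{TV}(P_\theta,P_{\theta'})\le\frac12\int_0^1\sqrt{\mathrm{Var}_{\vartheta(t)}H_{u(\vartheta(t))}}\,dt .$$

In (11), the terms with $G\in\mathcal U$ vanish, and every other numerator is at most $C\|z\|_1^2$. ∎

*Proof of Theorem 3.* Apply Lemma 5 with $\mathcal U=\mathcal F\setminus\{F\}$ and $z_F=t$. The language is hereditary, so each $G\in\overline{\mathcal F}\setminus\mathcal U$ other than $F$ splits into motifs $G_1,G_2$ with disjoint variables. For such a $G$,

$$\mu_G\ge c\,\mu_{G_1}\mu_{G_2}\ge c\,\Phi_G^2,$$

so $1/\rho_G\le C$. ∎

*Proof of Theorem 4.* Extend $\theta$ by zeros to the language $\overline{\mathcal F}$. This changes neither the load nor the model. Apply Lemma 5 with $\mathcal U=\mathcal V$ and with $z=-\theta$ outside $\mathcal V$. Each $\rho_G$ with $G\notin\mathcal V$ grows as a positive power of $n$. ∎

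### A.6 Proof of Theorem 1 (Threshold)

Suppose that all $\rho_F\to0$. Run Algorithm 1 and return $\{F:|\hat\theta_F|>\tau/2\}$. By Theorem 2, for each $\varepsilon>0$ and all large $n$, the probability that $Y$ is regular and this output is wrong is at most $\varepsilon$.

Otherwise, some $F\in\mathcal F$ has $\rho_F\ge c$. Let $\theta_F=0$, and let every other weight equal $-1/(8K|\mathcal F|)$. Apply Theorem 3 with $t=-\tau$ for a sufficiently small constant $\tau$. Every entry of $\theta'$ is then at most $-\tau$, and $d_{TV}(P_\theta,P_{\theta'})\le1/2$.

The two weight vectors have different supports, so every procedure errs with probability at least $1/4$ under one of them. By Proposition 1(b), both models produce regular databases with probability tending to 1. Hence the language is not learnable. All the weights used are nonpositive, so by Proposition 1(c) this conclusion also holds for MLNs without the constraint. ∎
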